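\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title{On the price of efficiency in $L_1$ estimation\\ of a nearly analytic density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g$ range over a ball in Stepanova's class of densities that are analytic in a strip of known width and have a moment of some order greater than one, and let $\psi_n(g)$ be her asymptotic bound on the $\Lb_1$-risk. For a sample from an arbitrary density $f$, we study the smallest factor $\Lambda$ for which the $\Lb_1$-risk can be kept below $(1+\e)\psi_n(g)+\Lambda\|f-g\|_1$. When $\e$ is small and fixed and $n\to\infty$, this factor is
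$$\frac{2}{\pi^2}\log\log\frac1\e-\frac1{\pi^2}\log\log\log\frac1\e$$
up to an absolute additive constant. The lower bound covers all estimators, and the upper bound is attained by an explicit nonlinear one. Thus no estimator combines Stepanova's constant with a bounded factor. For linear estimators the smallest factor is $\frac4{\pi^2}\log\frac1\e+O(1)$.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations from a density $f$ on $\R$, which is to be estimated with the risk $\E_f\|\tilde f_n-f\|_1$. We are interested in the situation where $f$ is believed to be analytic in a strip $|\mathrm{Im}\,z|<\gamma$, but the belief may be slightly wrong.

Rates of convergence for analytic densities go back to Ibragimov and Hasminskii (1980). Exact constants were found by Guerre and Tsybakov (1998) for $\Lb_p$-risk in Gaussian white noise, and by Schipper (1996) for densities in $\Lb_2$. Exact asymptotics for the risk of particular kernel estimators are given by Devroye (1992) and Mason (2009). Stepanova (2011) proved a locally uniform upper bound with an explicit constant for every $1\le p<\infty$. For $p=1$ it says that her kernel estimator has, at an analytic density $g$, a risk asymptotically no larger than
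\begin{equation}\label{psi}
\psi_n(g)=\frac1\pi\sqrt{\frac{\log n}{\gamma n}}\int_\R\sqrt{g(x)}\,dx .
\end{equation}

In her argument the stochastic error is governed by the $\Lb_2$-norm of the kernel, and the bias by its $\Lb_1$-norm. Section 3.1 of her paper asks how both norms can be made small. The kernel chosen there has asymptotically minimal $\Lb_2$-norm, and its $\Lb_1$-norm tends slowly to infinity. This growth does no harm if the density is exactly analytic. It does matter in an inequality of the form
\begin{equation}\label{oracle}
\E_f\|\tilde f_n-f\|_1\le(1+\e)\psi_n(g)+\Lambda\|f-g\|_1
\quad\mbox{for all densities $f$ and all } g\in\V,
\end{equation}
where $\V$ is a ball in the analytic class. Here $\e$ measures the loss of efficiency, and $\Lambda$ the sensitivity to an error in the model.

One might expect that a nonlinear estimator can improve Stepanova's bound to (\ref{oracle}) with $\e\to0$ and $\Lambda$ bounded. Bounded factors are the rule when the constant in the stochastic term is disregarded. The minimum distance estimator of Yatracos (1985) has factor 3. For finite classes the optimal factor is 2 (Bousquet, Kane, and Moran (2019)), and it is compatible with nearly optimal sample size (Bousquet et al.\ (2021)). For rates under contamination, see Chen, Gao, and Ren (2016) and Uppal, Singh, and P\'oczos (2020).

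We show that such an improvement is impossible, and we find what is possible. By Theorem~1, for small fixed $\e$ the least $\Lambda$ with which (\ref{oracle}) can hold for all large $n$ is within an absolute constant of
\begin{equation}\label{ell}
\ell(\e)=\frac{2}{\pi^2}\log\log\frac1\e-\frac1{\pi^2}\log\log\log\frac1\e .
\end{equation}
For comparison, Theorem 2 shows that linear estimators require $\frac4{\pi^2}\log\frac1\e+O(1)$. This is the classical Lebesgue constant of the Fej\'er-type kernels (Akhiezer (1965), Sec.\,106). Nonlinearity therefore reduces the factor to the order of its logarithm, and no further. We know of no earlier bound of this kind over all estimators. Our results concern only $p=1$, the expected loss, and known $\gamma$.

Section 2 describes the class, and Section 3 the estimators. The theorems are stated in Section 4 and reduced to four lemmas in Section 5. Sections 6 and 7 contain the proofs of the lemmas and of the propositions behind them.

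\section{An analytic functional class}

\subsection{A class of density functions}
Fix $\gamma>0$, $M\ge1$, and $1<\lambda\le2$. We write $\hat\phi(t)=\int\phi(x)e^{-itx}dx$ and put
$$G(x)=\frac1{2\gamma\cosh(\pi x/2\gamma)},\qquad \hat G(t)=\frac1{\cosh\gamma t}.$$
The class $\mathbb F=\mathbb F(\gamma,1,M)$ of Stepanova (2011) consists of the densities $g=G*u_g$ with $\|u_g\|_1\le M$ and $\int|x|^\lambda g(x)dx<\infty$. It is equipped with the distance
$$\rho(g_1,g_2)=\|u_{g_1}-u_{g_2}\|_1+\int|x|^\lambda|g_1(x)-g_2(x)|\,dx .$$
Throughout, $\V$ is an open ball in $(\mathbb F,\rho)$ with any center $f_0$ and any finite positive radius. Set
$$N=\frac{\log n}{2\gamma},\qquad r_n=\sqrt{\frac Nn},\qquad \s_g(x)=r_n\sqrt{\frac{g(x)}{\pi}},\qquad\mu=\sqrt{\frac2\pi}.$$
Then $\psi_n(g)=\mu\int\s_g$, and $\mu=\E|Z|$, where $Z$ denotes a standard normal variable.

The letter $C$ stands for absolute constants. In the proofs, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the class, the ball, $\e$, and all auxiliary parameters fixed. They are uniform in the densities and points under consideration.

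\subsection{Basic properties}
The members of $\V$ are uniformly bounded and uniformly Lipschitz, have bounded moments of order $\lambda$, and satisfy $|\hat g(t)|\le2Me^{-\gamma|t|}$. For any density $g$ and any $\delta,R>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
\int_{\{g\le\delta\}}\sqrt g\le2R\sqrt\delta+\Big(\int|x|^\lambda g(x)\,dx\Big)^{1/2}\Big(\int_{|x|>R}|x|^{-\lambda}dx\Big)^{1/2}.
\end{equation}
So the left side tends to zero with $\delta$, uniformly under a moment bound. Since also $\int\sqrt g\ge\|g\|_\infty^{-1/2}$, we have $\psi_n(g)\asymp r_n$ on $\V$.

We shall use inequality (7) of Stepanova (2011), a consequence of Akhiezer's theorem on the best approximation of $G$. If $k\in\Lb_1$ and $\hat k=1$ on $[-N,N]$, then
\begin{equation}\label{bias}
\|k*g-g\|_1\le\frac{8M}{\pi}(1+\|k\|_1)\,n^{-1/2},\qquad g\in\mathbb F .
\end{equation}

\section{Kernel-type estimators and a nonlinear modification}

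\subsection{The kernels}
Let $P_n$ be the empirical measure, $\phi^{[N]}(x)=N\phi(Nx)$, and $S(z)=\sin z/(\pi z)$. For $0<s\le1$ the Fej\'er-type kernel and the corresponding estimator are
$$k_s(z)=\frac{\cos z-\cos(1+s)z}{\pi sz^2}=\frac1s\int_1^{1+s}\frac{\sin tz}{\pi z}\,dt,\qquad f_{n,s}=k_s^{[N]}*P_n .$$
The transform $\hat k_s$ is the trapezoid that equals 1 on $[-1,1]$ and vanishes outside $[-1-s,1+s]$. These formulas give
\begin{equation}\label{ks}
|k_s-S|\le\frac s{2\pi},\quad|k_s(z)|\le\frac2{\pi sz^2},\quad
\|k_s\|_2^2=\frac{1+s/3}\pi,\quad\|k_s\|_1\le\frac4{\pi^2}\log\frac1s+C .
\end{equation}

\subsection{Definition of the estimator}
From now on $0<\e\le\e_0$, where $\e_0$ is a sufficiently small absolute constant. Put
$$J=\Big\lceil\sqrt{\log\log(1/\e)}\,\Big\rceil,\qquad B=4\sqrt{J^{-1}\log(1/\e)} .$$
Then $J^3/B\to0$ as $\e\to0$, and
\begin{equation}\label{JB}
J\le B\le\frac1\e,\qquad J^2\le3\log B,\qquad\Big|\frac4{\pi^2}\log B-\ell(\e)\Big|\le C .
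\end{equation}
Fix once and for all a Schwartz function $\chi\ge0$ with $\int\chi=1$ and $\hat\chi=0$ outside $[-1,1]$, and let $\chi_j(z)=\chi(z)e^{ijz}$. For an integrable function or a finite signed measure $h$, define
$$W_Nh(x)=\sup_{|y-x|\le J/N}\Big(\frac1J\sum_{j=3,5,\ldots,2J+1}\big|\chi_j^{[N]}*h(y)\big|^2\Big)^{1/2}.$$
For each $x$ this is a seminorm in $h$. We also need a pilot estimator and a threshold:
$$\bar f_n(x)=\frac N2P_n\Big(\Big(x-\frac1N,x+\frac1N\Big]\Big),\qquad T_n(x)=3Br_n\sqrt{\bar f_n(x)/\pi}.$$
Let $f_n^\circ(x)$ be the point of the interval $[f_{n,1/J}(x)-T_n(x),\,f_{n,1/J}(x)+T_n(x)]$ nearest to $f_{n,\e}(x)$. Our estimator is
\begin{equation}\label{est}
f_n^*(x)=\begin{cases}f_n^\circ(x),&\mbox{if }\bar f_n(x)\ge2N^{-1/2}\mbox{ and }W_NP_n(x)\le T_n(x),\\
f_{n,1}(x),&\mbox{otherwise.}\end{cases}
\end{equation}
It requires knowledge of $\gamma$ and $\e$ only.

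\hd{Remark 1.} \textit{The clipping is in the spirit of the limited translation rules of Efron and Morris (1971). Pointwise comparison of kernel estimators is familiar from Lepski, Mammen, and Spokoiny (1997). The statistic $W_NP_n$ looks at odd multiples of the cut-off frequency, because a perturbation that nearly attains the Lebesgue constant must be visible there; see (\ref{odd}). This is how the upper bound gains the second term of (\ref{ell}).}

\subsection{Some properties of the kernel estimators}
We use Esseen's mean central limit theorem in the following form; see Goldstein (2010).

\hd{Fact 1.} \textit{Let $Y$ be a sum of independent centered random variables, each bounded in modulus by $\kappa$. Then $\big|\E|Y+b|-\E|(\mathrm{Var}\,Y)^{1/2}Z+b|\big|\le C\kappa$ for all real $b$.}

\medskip
For $g\in\V$ and a density $f$, put
\begin{equation}\label{not}
h=f-g,\quad d=\|h\|_1,\quad b_s=k_s^{[N]}*h,\quad\zeta_s=f_{n,s}-g-b_s,\quad I=\{g\ge N^{-1/2}\}.
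\end{equation}
On $I$ we have $n^{-1/2}=o(\s_g)$. In the rest of this subsection, assume $d\le n^{-1/4}$.

Let $\phi$ be real, with $\|\phi\|_1$, $\|\phi\|_\infty$, and $\int|z|\phi^2(z)dz$ all $O(1)$. Replacing $f$ by $g$ changes the first two moments of $\phi^{[N]}(x-X_1)$ by $O(N^2d)$. As $g$ is bounded and Lipschitz, it follows that
\begin{equation}\label{var}
\mathrm{Var}_f\big(\phi^{[N]}*P_n(x)\big)=\frac{Ng(x)\|\phi\|_2^2+O(1)}n=\s_g^2(x)\big(\pi\|\phi\|_2^2+o(1)\big),\quad x\in I .
\end{equation}
The bound on $\hat g$ gives
\begin{equation}\label{sup}
\|k_s^{[N]}*g-g\|_\infty+\|W_Ng\|_\infty=O(n^{-1/2}).
\end{equation}
The even function $b\mapsto\E|Z+b|$ is 1-Lipschitz and has second derivative at most 1, so $\E|Z+b|\le\mu+\min(|b|,b^2)$. Hence Fact 1, (\ref{ks}), (\ref{var}), and (\ref{sup}) show that, on $I$, for large $n$ and all real $b$,
\begin{equation}\label{point}
\E_f\zeta_s^2\le2\s_g^2,\qquad
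\E_f|\zeta_s+b|\le\Big(1+\frac s6+o(1)\Big)\mu\s_g+\min\Big(|b|,\frac{b^2}{\s_g}\Big).
\end{equation}

\section{Main results}

An estimator is any measurable function $\tilde f_n(x,X_1,\ldots,X_n)$. It is \textit{linear} if it has the form $n^{-1}\sum_i\mathcal K_n(x,X_i)$. Let $\Lambda(\e)$ be the infimum of those $\Lambda\ge0$ for which some sequence of estimators satisfies (\ref{oracle}) for all large $n$. Let $\Lambda_{\rm lin}(\e)$ be the same infimum for linear estimators. We also consider the minimax risk over an enlargement of $\V$,
$$\mathcal R_n(\e)=\inf_{\tilde f_n}\ \sup_{g\in\V}\ \sup_{f:\,\|f-g\|_1\le\e\psi_n(g)}\frac{\E_f\|\tilde f_n-f\|_1}{\psi_n(g)},$$
where $f$ ranges over densities.

\hd{Theorem 1.} \textit{There are absolute constants $C$ and $\e_0>0$ such that the following holds for all $\gamma>0$, $M\ge1$, $1<\lambda\le2$, every ball $\V$, and every fixed $0<\e\le\e_0$. We have
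$$|\Lambda(\e)-\ell(\e)|\le C,$$
and the estimator {\rm(\ref{est})} satisfies {\rm(\ref{oracle})} with $\Lambda=\ell(\e)+C$ for all large $n$. Moreover,}
$$1+\e(\ell(\e)-C)\le\liminf_{n\to\infty}\mathcal R_n(\e)\le\limsup_{n\to\infty}\mathcal R_n(\e)\le1+\e(\ell(\e)+C).$$

\hd{Corollary 1.} \textit{If a sequence of estimators satisfies {\rm(\ref{oracle})} on a fixed ball $\V$ with $\e=\e_n\to0$ and $\Lambda=\Lambda_n\ge0$, then $\Lambda_n\to\infty$.}

\hd{Theorem 2.} \textit{Under the conditions of Theorem 1,}
$$\Big|\Lambda_{\rm lin}(\e)-\frac4{\pi^2}\log\frac1\e\Big|\le C .$$

\hd{Remark 2.} \textit{For $1<p<\infty$, convolution with $k_s$ is bounded on $\Lb_p$ uniformly in $s$, by the theorem of M.~Riesz. The factor $\|k_s\|_1$ in the bias bound can then be replaced by a constant. This is why we study $p=1$.}

\section{Proofs of Theorems 1 and 2}

The first two lemmas give the upper bounds.

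\hd{Lemma 1.} \textit{For fixed $0<s\le1$, uniformly in $g\in\V$, all densities $f$, and all Borel sets $D$,}
$$\E_f\int_D|f_{n,s}-g|\le\Big(1+\frac s6\Big)\mu\int_D\s_g+\|k_s\|_1\|f-g\|_1+o(r_n).$$

\hd{Lemma 2.} \textit{For all large $n$, all $g\in\V$, and all densities $f$,}
$$\E_f\|f_n^*-g\|_1\le(1+\e)\psi_n(g)+\Big(\frac4{\pi^2}\log B+C\Big)\|f-g\|_1 .$$

The other two give the lower bounds.

\hd{Lemma 3.} \textit{We have $\liminf_n\mathcal R_n(\e)\ge1+\e(\ell(\e)-C)$.}

\hd{Lemma 4.} \textit{If linear estimators satisfy {\rm(\ref{oracle})} for all large $n$, then $\Lambda\ge\frac4{\pi^2}\log\frac1\e-C$.}

\hd{Proof of Theorem 1 and Corollary 1.} Lemma 2, the triangle inequality, and (\ref{JB}) show that $f_n^*$ satisfies (\ref{oracle}) with $\Lambda=\ell(\e)+C$. Whenever (\ref{oracle}) holds, we have $\mathcal R_n(\e)\le1+\e+\e\Lambda$. This gives the upper bound on $\mathcal R_n(\e)$ and, by Lemma 3, the lower bound on $\Lambda(\e)$. In the corollary, $\mathcal R_n(\e)\le1+\e_n+\e\Lambda_n$ for each fixed $\e$. So $\liminf\Lambda_n\ge\ell(\e)-C$ for all $\e\le\e_0$. \done

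\hd{Proof of Theorem 2.} The upper bound follows from (\ref{ks}) and Lemma 1 with $s=\e$ and $D=\R$. The lower bound is Lemma 4. \done

\section{Proofs of Lemmas}

\subsection{Propositions}
The upper bound rests on a deterministic inequality. For $B\ge1$ let
$$\Phi_B(y)=\min(y^2,|y|,B).$$
This function is 2-Lipschitz.

\hd{Proposition 1.} \textit{Let $h\in\Lb_1$ be real and $b_s=k_s^{[N]}*h$. Let $\s$ be a positive measurable function with $\s(x)\le2\s(y)$ whenever $|x-y|\le1/(\e N)$. Put
$$H=\{\max(|b_\e|,|b_{1/J}|)>B\s/2\},\qquad U=\{W_Nh\le5B\s\}.$$
Then}
\begin{gather}
\int_{\{W_Nh>B\s\}}\s+B\int_H\s\le C\|h\|_1,\label{P1a}\\
\int\s\,\Phi_B(b_\e/\s)+\int_{H\cap U}|b_{1/J}|\le\Big(\frac4{\pi^2}\log B+C\Big)\|h\|_1 .\label{P1b}
\end{gather}

We also need Talagrand's inequality with the constants of Bousquet (2002).

\hd{Fact 2.} \textit{Let $Y=\sup_\phi\sum_{i=1}^n\phi(X_i)$, where $\phi$ ranges over a countable class with $\E\phi(X_1)=0$, $|\phi|\le\kappa$, and $n\E\phi^2(X_1)\le V$. Then for $t>0$,}
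$$\Pb\Big(Y>\E Y+\sqrt{2t(V+2\kappa\E Y)}+\kappa t/3\Big)\le e^{-t}.$$

For the lower bounds we move from $f_0$ to a density with heavier tails. Let $u_*(x)=\frac2\pi(1+x^2)^{-2}$, and choose $0<\alpha<1$ so small that
$$g_0=(1-\alpha)f_0+\alpha\,G*u_*\in\V .$$
The ratio $g_0/u_*$ is bounded away from zero. Let $\nu$ be the probability measure with density proportional to $\sqrt{g_0}$.

\hd{Proposition 2.} \textit{Fix finitely many real Schwartz functions with zero integral whose Fourier transforms have compact support in $(-1,1)$. Let $\Delta_n=\sum_ia_i\varphi_i(N(\cdot-x_i))$, where each $\varphi_i$ is one of these functions, the $x_i$ lie in a fixed bounded interval, and $\sum_i|a_i|\le N^3n^{-1/2}$. Then, uniformly over such sums, $\|\Delta_n/g_0\|_\infty\to0$ and $g_0+\Delta_n\in\V$ for large $n$.}

\medskip
The non-analytic perturbations will be copies of the dipole
$$v_w(z)=\frac1{4w}\Big(\I(|z-\pi/2|\le w)-\I(|z+\pi/2|\le w)\Big),\qquad0<w\le1 .$$
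It is odd, vanishes for $|z|\ge2.6$, and has $\|v_w\|_1=1$ and $\|v_w\|_2^2=1/(4w)$. Since $\int v_w(y)\sin y\,dy=w^{-1}\sin w$, we have
$$\Big|S*v_w(z)+\frac{\sin w}{w}\,\frac{\cos z}{\pi z}\Big|\le\frac C{z^2},\qquad|z|\ge3 .$$
The mean value of $|\cos z|$ is $2/\pi$. Therefore
\begin{equation}\label{dip}
\int_{3\le|z|\le A}|S*v_w|\ge\frac4{\pi^2}(1-w^2)\log A-C,\qquad A\ge3 .
\end{equation}

The last proposition concerns a problem with one regular parameter and one rare perturbation. It shows that their contributions to the risk add up.

\hd{Proposition 3.} \textit{Let $K>1$, $0<\beta\le1/2$, and $a^2\le\frac12\log(1/\beta)$. Let the density $f^0$ and the functions $e_1,e_2$ depend on $n$ and satisfy $\int e_kf^0=0$, $\|e_k\|_\infty\to0$, and
$$n\int e_1^2f^0\to1,\qquad n\int e_1e_2f^0\to0,\qquad n\int e_2^2f^0\to a^2 .$$
Let $t$ be uniform on $[-K,K]$, let $\omega$ be an independent Bernoulli$(\beta)$ variable, and draw the sample from $f^0(1+te_1+\omega e_2)$. Then for any statistics $\theta_n$ and any bounded real sequence $m_n$,
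$$\E|\theta_n-t-\omega m_n|\ge c_K\big\{\mu+\beta(1-\sqrt\beta)(|m_n|-2)\big\}-o(1),$$
where $c_K>0$ depends only on $K$ and $c_K\to1$ as $K\to\infty$.}

\subsection{Proofs of Lemmas 1--4}

\hd{Proof of Lemma 1.} Couple $X_i\sim f$ with $X_i'\sim g$ so that $\Pb(X_i\ne X_i')=\|f-g\|_1/2$. The expected $\Lb_1$-distance between the two versions of $f_{n,s}$ is at most $\|k_s\|_1\|f-g\|_1$. So we may assume $f=g$.

On $D\cap I$ apply (\ref{point}) with $b=0$. On $I^c$ the bias contributes $O(n^{-1/2})=o(r_n)$, by (\ref{bias}). The standard deviation of $f_{n,s}$ is at most $r_n\|k_s\|_2\sqrt{\tilde g}$, where
$$\tilde g=\big(k_s^2/\|k_s\|_2^2\big)^{[N]}*g .$$
This density has a bounded moment of order $\lambda$. It also satisfies $\tilde g\le g+O(1/N)\le2N^{-1/2}$ on $I^c$. By (\ref{tail}), $\int_{I^c}\sqrt{\tilde g}=o(1)$. \done

\hd{Proof of Lemma 2.} We use the notation (\ref{not}).

\textbf{Case 1:} $d>n^{-1/4}$. By (\ref{est}),
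$$|f_n^*-g|\le|f_{n,1}-g|+|f_{n,1/J}-g|+T_n\I(\bar f_n\ge2N^{-1/2}).$$
The last term has integral $O(N^{1/4}r_n)=o(d)$, because $\int\bar f_n=1$. By Lemma 1 and (\ref{ks}), $\E_f\|f_n^*-g\|_1\le(\frac4{\pi^2}\log J+C)d$. This suffices, as $J\le B$.

\textbf{Case 2:} $d\le n^{-1/4}$. Put $\s=r_n\sqrt{\max(g,N^{-1/2})/\pi}$. Then $\s\ge\s_g$, with equality on $I$. Since $g$ is Lipschitz, $\s$ satisfies the assumption of Proposition 1 for large $n$.

We first dispose of two exceptional events. Let $\mathcal G=\{\|\bar f_n-g\|_\infty\le N^{-3/4}\}$. As $\|\E_f\bar f_n-g\|_\infty=O(1/N)$, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\Pb_f(\mathcal G^c)=o(1/n)$. The value $f_n^*(x)$ always lies in the convex hull of the three values $f_{n,s}(x)$, $s\in\{\e,1/J,1\}$. Hence $\|f_n^*\|_1=O(1)$, and $\mathcal G^c$ contributes $o(r_n)$ to the risk.

For $x\in I$, let $\mathcal A_x$ be the event
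$$W_N(P_n-h)(x)\le B\s(x),\qquad|\zeta_\e(x)-\zeta_{1/J}(x)|\le B\s(x).$$
By (\ref{sup}), both left sides are at most $Y+o(\s(x))$. Here $Y=\sup_\phi\phi^{[N]}*(P_n-f)(x)$, and $\phi$ ranges over $\pm(k_\e-k_{1/J})$ and the functions
$$\phi(z)=J^{-1/2}\,\mathrm{Re}\sum_{j=3,5,\ldots,2J+1}a_j\chi_j(z+r),\qquad a_j\in\mathbf C,\quad\sum|a_j|^2\le1,\quad|r|\le J .$$
By continuity the supremum may be taken over a countable subclass. The spectra of the $\chi_j$ do not overlap, so Parseval's identity gives $\pi\|\phi\|_2^2\le1/J$ for the whole class.

Next, $\sup_{|r|\le J}|u(r)|\le|u(0)|+\int_{-J}^J|u'|$ for smooth $u$. Apply this to $u(r)=\chi_j^{[N]}*(P_n-f)(x+r/N)$, use (\ref{var}) and $\|\chi_j'\|_2\le CJ$, and sum over $j$. This gives $\E_fY\le CJ^3\s(x)$.

Now use Fact 2 with $V=(1+o(1))\s^2(x)/J$, $\kappa=O(N/n)$, and $t=4\log(1/\e)$. With probability at least $1-\e^4$ we get $Y\le(CJ^3+B/\sqrt2+o(1))\s(x)$. Thus $\Pb_f(\mathcal A_x^c)\le\e^4$ for large $n$. By (\ref{ks}), (\ref{point}), and the Cauchy--Schwarz inequality,
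\begin{equation}\label{bad}
\int_I\E_f\big[|f_n^*(x)-g(x)|\,\I(\mathcal A_x^c)\big]dx
\le\sum_{s\in\{\e,1/J,1\}}\int_I\big(\sqrt2\,\e^2\s+\e^4|b_s|\big)\le6\e^2\psi_n(g)+Cd .
\end{equation}

Let $H$ and $U$ be as in Proposition 1, and put $D=\{g<3N^{-1/2}\}\cup\{W_Nh>B\s\}$. These three sets are not random. On $\mathcal G$ we have $f_n^*=f_{n,1}$ throughout $I^c\subset D$, and $2B\s\le T_n\le4B\s$ throughout $I$. For $x\in I$, on the event $\mathcal G\cap\mathcal A_x$:
\begin{itemize}
\item if $x\notin D$, then $\bar f_n(x)\ge2N^{-1/2}$ and $W_NP_n(x)\le2B\s(x)$, so $f_n^*(x)=f_n^\circ(x)$;
\item if $x\notin U$, then $W_NP_n(x)>4B\s(x)$, so $f_n^*(x)=f_{n,1}(x)$;
\item if $x\notin H$, then $|f_{n,\e}(x)-f_{n,1/J}(x)|\le2B\s(x)$, so $f_n^\circ(x)=f_{n,\e}(x)$.
\end{itemize}
Consequently, at such a point and on this event,
$$|f_n^*-g|\le\I_D|f_{n,1}-g|+\I_{H^c}|\zeta_\e+b_\e|+\I_{H\cap U}\big(|\zeta_{1/J}|+|b_{1/J}|+4B\s\big).$$
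By Lemma 1, (\ref{tail}), and (\ref{P1a}), the first term has expected integral over $\R$ at most $Cd+o(r_n)$. By (\ref{point}), the other two have expected integral over $I$ at most
$$\Big(1+\frac\e6+o(1)\Big)\psi_n(g)+\int\s\,\Phi_B(b_\e/\s)+\int_{H\cap U}|b_{1/J}|+6B\int_H\s .$$
Proposition 1 and (\ref{bad}) complete the proof, since $\e/6+6\e^2<\e$. \done

\hd{Proof of Lemma 3.} The prior places rare dipoles on an analytic background, at a size just too small to be detected. Priors of this sparse type are classical for normal means; see Bickel (1983) and Donoho and Johnstone (1994). Put
$$\beta=2\mu\e,\qquad A=\sqrt{J^{-1}\log(1/\beta)},\qquad v=v_{1/J},\qquad\s=\s_{g_0},$$
and fix $K,R>1$ and $0<\tau<1$.

Choose a real even Schwartz function $\varphi$ such that $\hat\varphi$ has compact support in $(-1,1)\setminus\{0\}$, $\|\varphi\|_2^2=\pi$, and $1-\tau\le\varphi(0)\le1$. It is obtained by smoothing the Fourier transform of $\pi S$ and normalizing. Choose $\Xi$ so that $\hat\Xi$ is smooth and even, takes values in $[0,1]$, has compact support in $(-1,1)$, and equals 1 on $[-1+\tau,1-\tau]$ and on the support of $\hat\varphi$. Then $\|\Xi-S\|_\infty\le\tau$.

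The function $q=v-\Xi*v$ has zero integral and is orthogonal to every translate of $\varphi$. Since $\|q\|_2^2\le\|v\|_2^2=J/4$ and $J^{-2}\log A\le1$, we obtain, using (\ref{dip}),
\begin{equation}\label{q}
a^2:=\frac{A^2\|q\|_2^2}\pi\le\frac12\log\frac1\beta,\qquad\int_{-A}^A|q|\ge\ell(\e)-C-2A\tau .
\end{equation}

\textbf{Step 1: the prior.} Let $x_i=i/N^2$ and $y_j=2Aj/N$, keeping only the points in $[-R-1,R+1]$. Take independent variables $t_i$, uniform on $[-K,K]$, and $\omega_j$, Bernoulli$(\beta)$. Define
\begin{align*}
g&=g_0+\sum_it_i\s(x_i)\varphi(N(\cdot-x_i))-A\sum_j\omega_j\s(y_j)(\Xi*v)(N(\cdot-y_j)),\\
f&=g+A\sum_j\omega_j\s(y_j)v(N(\cdot-y_j)).
\end{align*}
The coefficients in $g-g_0$ have absolute sum $O(N^{5/2}n^{-1/2})$. By Proposition 2, $g\in\V$ for large $n$ and $g/g_0\to1$ uniformly, for all values of the parameters. So $\psi_n(g)\sim\psi_n(g_0)$. The difference $f-g$ is $O(r_n)$, has zero integral, and is supported in a fixed bounded set. Hence $f$ is a density and $f/g_0\to1$ uniformly.

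By Chebyshev's inequality and convergence of Riemann sums,
$$\|f-g\|_1\le\frac AN\sum_j\omega_j\s(y_j)=\e\psi_n(g_0)\big\{\nu([-R-1,R+1])+o_P(1)\big\}.$$
Here $\nu([-R-1,R+1])<1$, and a single summand is $o(r_n)$. So with probability tending to one, the constraint $\|f-g\|_1\le\e\psi_n(g)$ holds and continues to hold when any one $t_i$ and any one $\omega_j$ are changed.

\textbf{Step 2: the risk at a point.} For $|x|\le R$, let $x_i$ and $y_j$ be the grid points nearest to $x$. Condition on all parameters except $t_i$ and $\omega_j$, and let $f^0$ be the density with $t_i=\omega_j=0$. Then $f=f^0(1+t_ie_1+\omega_je_2)$, where
$$e_1=\s(x_i)\varphi(N(\cdot-x_i))/f^0,\qquad e_2=A\s(y_j)q(N(\cdot-y_j))/f^0 .$$
The functions $\varphi$ and $q$ are bounded and decay rapidly, while $1/f^0=O(1/u_*)$. So $\|e_k\|_\infty\to0$. Substitute $y=x+z/N$ in the three integrals of Proposition 3 and use dominated convergence. Their limits are $\|\varphi\|_2^2/\pi=1$, zero (by orthogonality), and $a^2$. Moreover,
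$$f(x)=f^0(x)+\varphi(0)\s(x)\Big(t_i+\omega_j\frac{Aq(N(x-y_j))}{\varphi(0)}+o(1)\Big).$$
All of this holds along any sequence of points $x$ and conditioning values. Hence, uniformly in these and in the estimator, Proposition 3 bounds the conditional mean of $|\tilde f_n(x)-f(x)|$ from below by
\begin{equation}\label{cond}
(1-\tau)c_K\,\s(x)\Big\{\mu+\beta(1-\sqrt\beta)\big(A|q(N(x-y_j))|-2\big)-o(1)\Big\}.
\end{equation}

\textbf{Step 3: integration.} Average (\ref{cond}) over those conditioning values for which the constraint holds for all $t_i$ and $\omega_j$. By Step 1 they have probability $1-o(1)$. Then integrate over $|x|\le R$. The result is at most $(1+o(1))\psi_n(g_0)$ times the maximal risk ratio of $\tilde f_n$ in the definition of $\mathcal R_n(\e)$.

With $j=j(x)$, the function $A|q(N(x-y_j))|$ is bounded, has period $2A/N\to0$, and has mean $\frac12\int_{-A}^A|q|$. Since $\beta/(2\mu)=\e$, (\ref{q}) gives
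$$\liminf_n\mathcal R_n(\e)\ge(1-\tau)c_K\,\nu([-R,R])\Big\{1+\e(1-\sqrt\beta)\big(\ell(\e)-C-2A\tau\big)\Big\}.$$
Let $K,R\to\infty$ and $\tau\to0$, and note that $\sqrt\beta\,\ell(\e)\le C$. \done

\hd{Proof of Lemma 4.} Write $\mathcal K_nf(x)=\int\mathcal K_n(x,y)f(y)dy$. By independence, $\E_f|\mathcal K_n(x,X_1)|\le2n\E_f|\tilde f_n(x)|$. Finiteness of the risk therefore makes the integrals below absolutely convergent. By (\ref{oracle}) and Jensen's inequality,
\begin{equation}\label{lin}
\|\mathcal K_nf-f\|_1\le\Lambda\|f-g\|_1+O(r_n),\qquad g\in\V .
\end{equation}

Let $\phi$ be the uniform density on $[-\e,\e]$, and put
$$\mathcal K_n'(\cdot,y)=\phi^{[N]}*\mathcal K_n(\cdot,y),\qquad\kappa_{n,x}(z)=N^{-1}\mathcal K_n'(x,x+z/N).$$
By (\ref{lin}), $\|\mathcal K_n'f\|_\infty=O(N)$ uniformly over densities $f$. So the functions $\kappa_{n,x}$ are bounded in $\Lb_\infty$. Also $\|\mathcal K_n'g_0\|_\infty=O(1)$. Fix $R$ with $\nu([-R,R])\ge1-\e$, and let $|x|\le R$. We record three consequences of (\ref{oracle}).

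First, let $\varphi$ be as in Proposition 2. Apply (\ref{lin}) with $f=g$ to $g_0$ and to $g_0+N^3n^{-1/2}\varphi(N(\cdot-x))$. Subtracting and convolving with $\phi^{[N]}$, we get
\begin{equation}\label{unb}
\int\kappa_{n,x}\varphi=\int\phi\varphi+O(N^{-3/2}).
\end{equation}

Second, let $\vartheta_n(x)\s_{g_0}(x)$ be the standard deviation of $\phi^{[N]}*\tilde f_n(x)$ under $g_0$. Then
\begin{equation}\label{sd}
\vartheta_n^2(x)=\frac\pi{g_0(x)}\int\kappa_{n,x}^2(z)g_0(x+z/N)\,dz+o(1).
\end{equation}
By Fact 1, $\E_{g_0}|\phi^{[N]}*(\tilde f_n-g_0)|\ge\mu\vartheta_n\s_{g_0}-O(N/n)$. Convolution with $\phi^{[N]}$ is a contraction in $\Lb_1$, so (\ref{oracle}) yields $\int_{-R}^R(\vartheta_n-1)\,d\nu\le2\e+o(1)$.

Third, put $h_y=v_\e(N(\cdot-y))$. For a small fixed $c>0$, $g_0+ch_y$ is a density whenever $|y|\le R+1$. So (\ref{lin}) gives $N\|\mathcal K_n'h_y\|_1\le\Lambda+1+o(1)$. Define
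$$\Gamma_n(x)=\int_{|r|\le1/\e}\Big|\int\kappa_{n,x}(z)v_\e(z-r)\,dz\Big|dr=N\int_{|y-x|\le1/(\e N)}|\mathcal K_n'h_y(x)|\,dy .$$
The density of $\nu$ is positive and continuous, so Fubini's theorem gives $\int_{-R}^R\Gamma_n\,d\nu\le\Lambda+1+o(1)$. Altogether,
\begin{equation}\label{sum}
\int_{-R}^R\Big(\Gamma_n+\frac{\vartheta_n-1}\e\Big)d\nu\le\Lambda+3+o(1).
\end{equation}

We now bound the lower limit of the integrand at a fixed $x$, and may assume it is finite. Take a subsequence that realizes it and along which $\kappa_{n,x}\to\kappa$ weak-$*$ in $\Lb_\infty$. By (\ref{sd}), $\liminf\vartheta_n^2(x)\ge\pi\|\kappa\|_2^2$, so $\kappa\in\Lb_2$. By (\ref{unb}), $\hat\kappa=\hat\phi\ge1-\e^2/6$ almost everywhere on $[-1,1]$. With $\eta=\sqrt\pi\|\kappa-S\|_2$, this implies $\pi\|\kappa\|_2^2\ge1+\eta^2-\e^2$. Hence
$$\liminf\vartheta_n(x)\ge\sqrt{1+\eta^2}-\e\ge1-2\e+\eta\sqrt\e .$$
On the other hand, by (\ref{dip}) and the inequalities of Young and Cauchy--Schwarz,
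$$\lim\Gamma_n(x)\ge\int_{|r|\le1/\e}|S*v_\e|-\sqrt{2/\e}\,\|\kappa-S\|_2\ge\frac4{\pi^2}\log\frac1\e-C-\frac\eta{\sqrt\e}.$$
The terms with $\eta$ cancel in the integrand of (\ref{sum}). That integrand is at least $-1/\e$, so Fatou's lemma gives $\Lambda+3\ge(1-\e)(\frac4{\pi^2}\log\frac1\e-C)$. \done

\section{Proofs of Propositions}

\hd{Proof of Proposition 1.} By a change of variable we may take $N=1$. Let
$$Q(z)=\frac z{\pi(1+z^2)},\qquad Q_L=Q\,\I_{[-L,L]},\qquad\mathcal T_Lc(x)=\mathrm{Im}\big(e^{ix}\,Q_L*c(x)\big).$$
In Steps 1 and 2, $B\ge1$ is arbitrary.

\textbf{Step 1.} We show that for real $u\in\Lb_1$ with compact support,
\begin{equation}\label{hil}
\int\Phi_B(Q*u)\le\Big(\frac2\pi\log B+C\Big)\|u\|_1 .
\end{equation}
We use the method of subharmonic functions, as Pichorides (1972) did for the sharp inequalities on conjugate functions. Let $F(z)=\frac i\pi\int\frac{u(y)\,dy}{z+i-y}$. On the real line $F=F_1+iF_2$, where $F_2=Q*u$ and $F_1$ is a Poisson integral of $u$, so that $\|F_1\|_1\le\|u\|_1$. For $t>0$ put
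$$V_t(\xi+i\eta)=t|\xi|-1+e^{-t|\xi|}\cos t\eta .$$
This continuous function is subharmonic, since its Laplacian is $2t(1-\cos t\eta)$ times length measure on the line $\xi=0$. Also $|V_t(\zeta)|\le t^2|\zeta|^2$. So $V_t\circ F$ is subharmonic in the upper half-plane and is bounded in modulus by a multiple of $(1+|z|)^{-2}$. Its Poisson majorant gives
$$\pi yV_t(F(iy))\le\int\frac{y^2}{x^2+y^2}V_t(F(x))\,dx .$$
Letting $y\to\infty$, we obtain
\begin{equation}\label{sub}
\int\big(1-e^{-t|F_1|}\cos tF_2\big)\le t\|u\|_1 .
\end{equation}

Since $1-\cos\theta\le2(1-r\cos\theta)$ for $0\le r\le1$, (\ref{sub}) implies $\int(1-\cos tF_2)\le2t\|u\|_1$. Averaging over $0<t<1/y$ gives
\begin{equation}\label{weak}
y\int\Phi_1(F_2/y)\le C\|u\|_1,\qquad y>0 .
\end{equation}

Next let
$$\Psi(\xi,\eta)=\frac2\pi\int_{1/B}^1\frac{1-e^{-t|\xi|}\cos t\eta}{t^2}\,dt .$$
By (\ref{sub}), $\int\Psi(F_1,F_2)\le\frac2\pi\|u\|_1\log B$. For $\xi>0$,
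$$\partial_\xi\Psi=\frac2\pi\int_{1/B}^1t^{-1}e^{-t\xi}\cos t\eta\,dt\ge-\frac4\pi .$$
Indeed, the part of the integral with $t|\eta|\le1$ is nonnegative, and the rest is at most 2 in modulus by the second mean value theorem. Thus $\Psi(0,F_2)\le\Psi(F_1,F_2)+\frac4\pi|F_1|$.

Finally, the identity $\frac2\pi\int_0^\infty(1-\cos t\eta)t^{-2}dt=|\eta|$ shows that $\Psi(0,\eta)\ge|\eta|-\frac4\pi-\frac{\eta^2}{\pi B}$. As $\Psi\ge0$, it follows that
$$\Phi_B(\eta)\le\Psi(0,\eta)+2\Phi_1(\eta)+B\Phi_1(\eta/B).$$
Together with (\ref{weak}), this proves (\ref{hil}).

\textbf{Step 2.} We show that for complex $c\in\Lb_1$, $1\le L\le1/\e$, and any $\s$ as in the proposition,
\begin{equation}\label{mod}
\int\s\,\Phi_B(\mathcal T_Lc/\s)\le\Big(\frac4{\pi^2}\log B+C\Big)\|c\|_1 .
\end{equation}
First let $c$ have compact support. Since $Q'\in\Lb_1$, we have $\|Q*c(\cdot+r)-Q*c\|_1\le C\|c\|_1$ for $0\le r\le2\pi$. Shift $x$ by $r$, use this bound, and average over $r$. This gives
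\begin{align}
\int\Phi_B\big(\mathrm{Im}(e^{ix}Q*c(x))\big)dx
&\le\frac1{2\pi}\int_0^{2\pi}\!\!\int\Phi_B\big(Q*\mathrm{Im}(e^{i\theta}c)\big)\,dx\,d\theta+C\|c\|_1\nonumber\\
&\le\Big(\frac4{\pi^2}\log B+C\Big)\|c\|_1 .\label{mod0}
\end{align}
In the last line we used (\ref{hil}) and the fact that $|\mathrm{Im}(e^{i\theta}c)|$ has mean $\frac2\pi|c|$ in $\theta$.

For general $c$, partition $\R$ into intervals $\Delta$ of length $L$, with a uniformly random shift. Points at distance $|z|\le L$ are separated with probability $|z|/L$. Hence for some shift,
$$\sum_\Delta\int_\Delta|Q_L*c-Q*(c\,\I_\Delta)|\le\|c\|_1\int_{-L}^L|Q(z)|\frac{|z|}L\,dz\le\|c\|_1 .$$
On $\Delta$ we have $\s\Phi_B(y/\s)\le\s_\Delta\Phi_{2B}(y/\s_\Delta)$, where $\s_\Delta=\inf_\Delta\s$. Apply (\ref{mod0}), with $2B$ in place of $B$, to each function $c\,\I_\Delta/\s_\Delta$. Multiplying by $\s_\Delta$ and summing gives (\ref{mod}).

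\textbf{Step 3.} Return to $B$ as in (\ref{JB}), and put
$$c=\chi*(he^{-i\cdot}),\qquad m=\chi*|h|,\qquad\delta=m-|c|\ge0,\qquad\mathcal D=\int\delta=\|h\|_1-\|c\|_1 .$$
Then $\mathcal T_Lc$ is the convolution of $h$ with $(Q_L*\chi)(z)\sin z$. The total variation of $Q_L$ is at most $C$, so $\|Q_L*\chi-Q_L\|_1\le C$. By (\ref{ks}), $\|k_s-Q_{1/s}\sin\|_1\le C$. Therefore
\begin{equation}\label{env}
\|b_s-\mathcal T_{1/s}c\|_1\le C\|h\|_1,\qquad0<s\le1 .
\end{equation}
From (\ref{mod}) and (\ref{env}),
\begin{equation}\label{gain}
\int\s\,\Phi_B(b_\e/\s)\le\frac4{\pi^2}(\|h\|_1-\mathcal D)\log B+C\|h\|_1 .
\end{equation}

Apply the same two inequalities for $s=\e$ and $s=1/J$, with $\Phi_1$ in place of $\Phi_B$ and the weight $B\s/2$ in place of $\s$. This gives $B\int_H\s\le C\|h\|_1$. Also $W_1h(x)\le\sup_{|r|\le J}m(x+r)$, so $\|W_1h\|_1\le CJ\|h\|_1$. Since $J\le B$, Markov's inequality completes the proof of (\ref{P1a}).

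\textbf{Step 4.} It remains to show that the term $-\frac4{\pi^2}\mathcal D\log B$ in (\ref{gain}) pays for the second integral in (\ref{P1b}). Fix $x$ and choose $\theta$ such that $|c(x)|=\int\chi(x-y)h(y)\cos(y-\theta)\,dy$. For odd $j$ and either sign, $1\pm\cos jy\le j^2(1\pm\cos y)$. Hence
\begin{equation}\label{odd}
|\chi_j*h(x)|\ge\int\chi(x-y)h(y)\cos j(y-\theta)\,dy\ge m(x)-j^2\delta(x).
\end{equation}

Let $\bar c=(J^{-1}\sum_{j=3,5,\ldots,2J+1}|\chi_j*h|^2)^{1/2}$. At a point where $\delta\le m/18$, let $j_0\in\{1,\ldots,J\}$ be the largest integer with $(2j_0+1)^2\delta\le m/2$. By (\ref{odd}),
$$m\le2\bar c\sqrt{J/j_0}\le2\bar c\,(J/j_0)^2 .$$
If $j_0<J$, then $m<2(2j_0+3)^2\delta\le50j_0^2\delta$. In both cases,
\begin{equation}\label{m2}
|c|^2\le m^2\le2\bar c\,(m+50J^2\delta)\qquad\mbox{on }\{\delta\le m/18\}.
\end{equation}

Write $c=c_1+c_2+c_3$, where
$$c_1=c\,\I(\delta>m/18),\qquad c_2=c\,\I(\delta\le m/18,\ \bar c\le10B\s).$$
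If $x\in U$ and $|y-x|\le J$, then $\bar c(y)\le5B\s(x)\le10B\s(y)$. So $Q_J*c_3=0$ on $U$. Next, $\|Q_J*c_1\|_1\le CJ\mathcal D$.

The transforms $\hat Q_J$ are uniformly bounded, because the sine integral is bounded. Split $c_2$ over intervals of length $J$ and apply Parseval's identity to each piece. The convolutions are supported in the tripled intervals, which have bounded overlap and on which $\s$ varies by a bounded factor. With (\ref{m2}), this gives
$$\int\frac{|Q_J*c_2|^2}\s\le C\int\frac{|c_2|^2}\s\le CB\big(\|h\|_1+J^2\mathcal D\big).$$
Now use (\ref{env}), (\ref{P1a}), the Cauchy--Schwarz inequality, and $\mathcal D\le\|h\|_1$:
\begin{align*}
\int_{H\cap U}|b_{1/J}|&\le C\|h\|_1+CJ\mathcal D+\Big(\int_H\s\Big)^{1/2}\Big(\int\frac{|Q_J*c_2|^2}\s\Big)^{1/2}\\
&\le C\|h\|_1+CJ\sqrt{\|h\|_1\mathcal D}
\le\frac4{\pi^2}\mathcal D\log B+C\Big(1+\frac{J^2}{\log B}\Big)\|h\|_1 .
\end{align*}
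Adding (\ref{gain}) and recalling that $J^2\le3\log B$, we obtain (\ref{P1b}). \done

\hd{Proof of Proposition 2.} Let all the spectra lie in $[-\theta,\theta]$, where $\theta<1$. For each of the given functions, $\varphi(N\cdot)=G*u$ with
$$u(x)=\frac1{2\pi}\int\hat\varphi(t)\cosh(\gamma Nt)e^{iNxt}\,dt .$$
The function $u$ is real and has zero integral. Estimating the integral directly, and also after four integrations by parts, gives $|u|\le O(N^4n^{\theta/2})\,u_*$.

Bounded shifts change $u_*$ by a bounded factor. So $\Delta_n=G*u_n$, where $\int u_n=0$ and $|u_n|\le\delta_nu_*$ with $\delta_n=O(N^7n^{(\theta-1)/2})\to0$. For large $n$, $u_*+u_n/\alpha$ is a density with finite second moment. Since $M\ge1$ and $\mathbb F$ is convex,
$$g_0+\Delta_n=(1-\alpha)f_0+\alpha\,G*(u_*+u_n/\alpha)\in\mathbb F .$$
Finally, $|\Delta_n|\le\delta_ng_0/\alpha$ and $\rho(g_0,g_0+\Delta_n)=O(\delta_n)$. \done

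\hd{Proof of Proposition 3.} The argument is the usual passage to a Gaussian limit experiment, due to H\'ajek and Le Cam. By taking subsequences we may assume that $m_n$ converges, and then replace it by its limit $m$.

Under $f^0$, the sums $Y_k=\sum_ie_k(X_i)$ converge jointly in law to $(Z_1,aZ_2)$, where $Z_1,Z_2$ are independent standard normal variables. By Taylor's formula, the log-likelihood ratio equals
$$tY_1-t^2/2+\omega(Y_2-a^2/2)+o_P(1),$$
uniformly in $|t|\le K$ and $\omega\in\{0,1\}$.

Integrate $|\theta-t-\omega m|$ times the likelihood ratio with respect to the prior, and take the infimum over $\theta\in\R$. The risk is at least the expectation of this infimum under $f^0$. Up to a factor $e^{o_P(1)}$, the infimum is a nonnegative continuous function of $(Y_1,Y_2)$. By Fatou's lemma, the lower limit of the risk is therefore at least
\begin{equation}\label{gauss}
\frac1{2K}\iint\inf_\theta\sum_{\omega=0,1}p_\omega(y_2)\int_{-K}^K|\theta-t-\omega m|\,p(y_1-t)\,dt\,dy_1\,dy_2 .
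\end{equation}
Here $p$ is the standard normal density, $p_0=(1-\beta)p$, and $p_1=\beta p(\cdot-a)$.

Keep only $|y_1|\le K-\sqrt K$, and put $y=\theta-y_1-\omega m$. By symmetry, the inner integral is at least
$$\E\big[|y-Z|\,\I(|Z|\le\sqrt K)\big]=\E\big[\max(|y|,|Z|)\,\I(|Z|\le\sqrt K)\big]\ge c_K'\big\{\mu+(|y|-\mu)_+\big\},$$
where $c_K'\to1$ as $K\to\infty$. Also $(|y|-\mu)_++(|y-m|-\mu)_+\ge(|m|-2)_+$. So (\ref{gauss}) is at least
$$(1-K^{-1/2})\,c_K'\Big\{\mu+(|m|-2)_+\int\min(p_0,p_1)\Big\}.$$
Finally, $(p_1-p_0)_+\le p_1^2/(4p_0)$, and hence
$$\int\min(p_0,p_1)\ge\beta-\frac{\beta^2e^{a^2}}{4(1-\beta)}\ge\beta(1-\sqrt\beta).$$
The proposition follows with $c_K=(1-K^{-1/2})c_K'$. \done

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akhiezer, N.\,I. (1965). \textit{Lectures on Approximation Theory}, 2nd ed. Nauka, Moscow (in Russian).
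\item Bickel, P.\,J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \textit{Recent Advances in Statistics}. Academic Press.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{C. R. Math. Acad. Sci. Paris} \textbf{334}, 495--500.
\item Bousquet, O., Braverman, M., Efremenko, K., Kol, G., and Moran, S. (2021). Statistically near-optimal hypothesis selection. \textit{Proc. FOCS 2021}.
\item Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. arXiv:1902.05876.
\item Chen, M., Gao, C., and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \textit{Electron. J. Statist.} \textbf{10}; arXiv:1511.04144.
\item Devroye, L. (1992). A note on the usefulness of superkernels in density estimation. \textit{Ann. Statist.} \textbf{20}, 2037--2056.
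\item Donoho, D.\,L. and Johnstone, I.\,M. (1994). Minimax risk over $l_p$-balls for $l_q$-error. \textit{Probab. Theory Related Fields} \textbf{99}, 277--303.
\item Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \textit{J. Amer. Statist. Assoc.} \textbf{66}, 807--815.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \textit{Ann. Probab.} \textbf{38}, 1672--1689.
\item Guerre, E. and Tsybakov, A.\,B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. \textit{Probab. Theory Related Fields} \textbf{112}, 33--51.
\item Ibragimov, I.\,A. and Hasminskii, R.\,Z. (1980). On estimation of a distribution density. \textit{Zap. Nauchn. Sem. LOMI} \textbf{98} (in Russian).
\item Lepski, O.\,V., Mammen, E., and Spokoiny, V.\,G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. \textit{Ann. Statist.} \textbf{25}, 929--947.
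\item Mason, D.\,M. (2009). Risk bounds for kernel density estimators. \textit{Zap. Nauchn. Sem. POMI} \textbf{363}.
\item Pichorides, S.\,K. (1972). On the best values of the constants in the theorems of M.~Riesz, Zygmund and Kolmogorov. \textit{Studia Math.} \textbf{44}, 165--179.
\item Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. \textit{Math. Methods Statist.} \textbf{5}, 253--274.
\item Stepanova, N. (2011). On estimation of analytic density function in $L_p$. arXiv:1110.1904.
\item Uppal, A., Singh, S., and P\'oczos, B. (2020). Robust density estimation under Besov IPM losses. arXiv:2004.08597.
\item Yatracos, Y.\,G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} \textbf{13}, 768--774.
\end{list}}

\end{document}
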